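\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}
\def\Re{\mathbb{R}}\def\Sp{\mathbb{S}}\def\E{\mathbb{E}}\def\one{\mathbf{1}}
\def\conv{\operatorname{conv}}\def\vol{\operatorname{vol}}\def\dist{\operatorname{dist}}
\def\BP{\mathrm{BP}}\def\OMP{\mathrm{OMP}}
\def\PRC{\mathrm{PRC}}\def\DRC{\mathrm{DRC}}\def\UDC{\mathrm{UDC}}

\begin{document}
\title{Sharp Thresholds for Subspace-Sparse Recovery\\ with Densely Sampled Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

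\begin{abstract}
Suppose that some atoms of a dictionary span a $d$-dimensional subspace of $\Re^D$. A representation of a signal in this subspace is \emph{subspace-sparse} if it uses no other atom. For a random dictionary with a fixed proportion of outlying atoms, You and Vidal proved that Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) find such representations for all signals, with probability tending to one as the sampling density grows, provided that $d<\sqrt{D/2}$. We replace this condition by necessary and sufficient ones. For OMP, and for the dual recovery condition on which their proof rests, the answer is $d\le D/2$. For BP it is $d-1<(2-\sqrt2)(D-1)$. In each case we find the failure probability up to a factor $1+o(1)$, including in the critical window. The advantage of BP is explained by a new deterministic condition, which is weaker than the dual recovery condition. We also determine the phase transition of BP when $d$ and $D$ grow proportionally, for sampling densities that diverge at any rate. The critical ratio $d/D$ is $1/2$ for subexponential densities and $2-\sqrt2$ for superexponential ones.
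\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} representations are widely used to decide which low-dimensional subspace a signal belongs to. Given a dictionary $A$ and a signal $b$, one computes a sparse solution of $Ax=b$, usually by Basis Pursuit (BP) \cite{CDS} or Orthogonal Matching Pursuit (OMP) \cite{PRK}, and reads the subspace from the support of $x$. Atoms of the same subspace can be almost parallel, so guarantees based on incoherence do not apply.

You and Vidal \cite{YV} gave two geometric conditions under which this procedure is correct for every signal in the subspace. They showed that a random dictionary satisfies the weaker of the two if the subspace is densely sampled and its dimension is below a square-root bound. In this paper we find how large the dimension can really be. The answer is a constant fraction of the ambient dimension, and the fraction is different for the two algorithms.

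\subsection{Problem formulation}
The dictionary $\cA=\cA_0\cup\cA_c$ consists of unit vectors of $\Re^D$. The $M$ \emph{inliers} $\cA_0$ span a subspace $\cS_0$ of dimension $d$, where $2\le d<D$. The $N$ \emph{outliers} $\cA_c$ lie outside $\cS_0$. The corresponding matrices are $A$, $A_0$ and $A_c$. A solution of $Ax=b$ is \emph{subspace-sparse} if it is supported on inliers. We say that an algorithm \emph{succeeds} if its output is subspace-sparse for all $b\in\cS_0$, and that it \emph{fails} otherwise. Throughout,
\[
n=d-1,\qquad m=D-d,\qquad p=D-1=n+m .
\]

In the \emph{random model} of \cite{YV} all atoms are independent. The inliers are uniform on the unit sphere of $\cS_0$, and the outliers are uniform on $\Sp^{D-1}$. Let $N=\lambda M$ and $M\ge d$. Theorem 9 of \cite{YV} states that, if $d<\sqrt{D/2}$, then their dual recovery condition (DRC) holds, and hence both algorithms succeed, except with probability at most
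\begin{equation}\label{eq:YV}
C_1\sqrt{M/d}\,e^{-C_2\sqrt{M/d}}+\lambda d(2e)^d(M/d)^{-(\frac{D}{2d}-d)} .
\end{equation}
Here $C_1,C_2>0$ depend only on $d$ and $D$, so the bound vanishes as the density $M/d$ grows.

\subsection{Results and contributions}
Theorem \ref{thm:TRC} gives a deterministic condition for BP that is strictly weaker than the DRC. It allows an outlier to be very close to $\cS_0$, provided that it is not close to another outlier.

Theorem \ref{thm:fixed} treats fixed $d$ and $D$. It shows that the failure probabilities of the DRC, of OMP and of BP are asymptotically equivalent to $1-e^{-\Lambda}$, where
\[
\Lambda_\DRC=c_1N\Big(\frac{\log M}{M}\Big)^{m/n},\qquad
\Lambda_\OMP=c_2\frac{N}{M^{m/n}},\qquad
\Lambda_\BP=c_3\frac{N^{1+m/p}}{M^{2m/n}},
\]
and it identifies the three constants.

Theorem \ref{thm:high} treats $d/D\to\delta\in(0,1)$ and gives the exact phase boundary of BP whenever $M/d$ and $N/D$ diverge. Its main ingredient, Theorem \ref{thm:section}, is a formula for the radius of a proportional section of a random polytope.

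\subsection{Applications}
In Section \ref{sec:app} we return to the setting of \eqref{eq:YV}. The success probability of the DRC and of OMP tends to one if and only if $d\le D/2$. That of BP tends to one if and only if $d-1<(2-\sqrt2)(D-1)$. For $D=100$, the bound \eqref{eq:YV} covers $d\le7$, while the true ranges are $d\le50$ and $d\le58$. We also find how many outliers each algorithm tolerates.

\section{Background}\label{sec:back}
We write $|\cdot|$ for the Euclidean norm and $\angle$ for the angle, minimized over its arguments when they are sets. The orthogonal projections onto $\cS_0$ and $\cS_0^\perp$ are $P$ and $Q$. The unit ball of $\Re^k$ has volume $v_k$ and surface area $\omega_k$, and $\sigma$ is the uniform probability measure on the sphere at hand. We abbreviate ``with probability tending to one'' by w.h.p.

\subsection{Algorithms}
BP minimizes $\|x\|_1$ subject to $Ax=b$. For success we require every minimizer to be subspace-sparse. OMP repeatedly selects the atom that has the largest absolute inner product with the residual, breaking ties by index. The residual is the component of $b$ orthogonal to the atoms selected so far. When it vanishes, OMP returns the representation of $b$ by these atoms, which are linearly independent.

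\subsection{Geometric characterization of the dictionary}
Let $\cK_0=\conv(\pm\cA_0)$, $\cK_c=\conv(\pm\cA_c)$ and $\cK_0^o=\{v\in\cS_0:\|A_0^\top v\|_\infty\le1\}$. The set $\cD_0$ of \emph{dual points} consists of the extreme points of $\cK_0^o$. The norm on $\cS_0$ with unit ball $\cK_0$ is $\|z\|_{\cK_0}=\max_{v\in\cD_0}\langle v,z\rangle$. The \emph{covering radius} $\gamma_0$ is the maximum of $\angle(u,\pm\cA_0)$ over unit vectors $u\in\cS_0$. The longest vector of $\cK_0^o$ has length $1/\cos\gamma_0$ \cite[Lemma 1]{YV}, so
\begin{equation}\label{eq:norm}
|z|\le\|z\|_{\cK_0}\le|z|/\cos\gamma_0\qquad(z\in\cS_0).
\end{equation}
For a unit vector $u\in\cS_0$ we put $\psi(u)=\|u\|_{\cK_0}-1\ge0$.

The principal and dual recovery conditions of \cite{YV}, and a third condition from that paper which is called the universal dual condition in \cite{RVY}, are
\[
\text{PRC: }\gamma_0<\angle(\cA_c,\cS_0),\qquad
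\text{DRC: }\gamma_0<\angle(\cA_c,\cD_0),\qquad
\text{UDC: }\max_{a\in\cA_c}\|Pa\|_{\cK_0}<1 .
\]
Each implies the next, and the UDC implies that both algorithms succeed \cite[Section III]{YV}. We also use the criterion of Elhamifar and Vidal \cite{EV}, \cite[Theorem 3]{YV}, in the form
\begin{equation}\label{eq:crit}
\text{BP fails}\iff\text{some }z\in\cK_c\cap\cS_0\text{ has }\|z\|_{\cK_0}\ge1 .
\end{equation}

Write an outlier as $a=\cos\theta_a\,u_a+\sin\theta_a\,e_a$, where $\theta_a=\angle(a,\cS_0)$, and $u_a\in\cS_0$ and $e_a\in\cS_0^\perp$ are unit vectors.

\begin{definition}[Isolation radius]
The isolation radius $\phi_a\in[0,\pi/4]$ of an outlier $a$ is half of the smallest angle between $\pm a$ and another outlier. It equals $\pi/4$ if there is no other outlier.
\end{definition}

\subsection{Caps, tubes and covering radius}
Let $q_k(r)$ be the probability that a uniform point of $\Sp^{k-1}$ is within angle $r\le\pi/2$ of a given pair of antipodal points, and let $T=\omega_dv_m/\omega_D$. The following standard estimates are proved in Appendix \ref{app:back}.

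\begin{lemma}\label{lem:measure}
Let $k\ge2$.

(a) For an absolute constant $c>0$, we have $c(1+k\cos^2r)^{-1/2}\sin^{k-1}r\le q_k(r)\le\sin^{k-1}r$.

(b) The covering radius of $K\ge k$ independent uniform points of $\Sp^{k-1}$ and their negatives exceeds $r$ with probability at most $2^k\binom Kk(1-q_k(r))^{K-k}$.

(c) If $a$ is uniform on $\Sp^{D-1}$, then $u_a$ is uniform and independent of $\theta_a$, and
\[
T\sin^m\theta\cos^d\theta\le\Pr(\theta_a\le\theta)\le T\sin^m\theta\qquad(0\le\theta\le\pi/2).
\]
\end{lemma}

\section{Subspace-Sparse Recovery: Deterministic Result}\label{sec:det}

\subsection{A weaker recovery condition for BP}
\begin{definition}
The dictionary satisfies the \emph{tilted recovery condition} (TRC) if every outlier $a$ with $\|Pa\|_{\cK_0}\ge1$ satisfies
\[
\cos\theta_a+\sin\theta_a\tan\phi_a>1/\cos\gamma_0 .
\]
\end{definition}

Under the UDC there is no outlier to test. Hence the TRC follows from each of the PRC, the DRC and the UDC.

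\begin{theorem}\label{thm:TRC}
If the TRC holds, then BP succeeds.
\end{theorem}
\begin{proof}
It suffices to find, for each $v\in\cK_0^o$, a vector $y\in v+\cS_0^\perp$ with $\|A_c^\top y\|_\infty<1$. Indeed, then $\langle v,z\rangle=\langle y,z\rangle<1$ for $z\in\cK_c\cap\cS_0$, and \eqref{eq:crit} applies. This reduction is the tight dual condition of \cite{RVY}.

If $y=v$ does not work then, after changing the sign of $v$ if necessary, $\langle v,a\rangle\ge1$ for some outlier $a$. In particular $\|Pa\|_{\cK_0}\ge1$. Put $c=1/\cos\gamma_0$, $t=(\langle v,a\rangle-1)/\sin\theta_a$ and $y=v-te_a$. Then $\langle y,a\rangle=1$, and $|v|\le c$ gives
\[
\tan^2\angle(y,a)=|y|^2-1\le c^2-1+\frac{(c\cos\theta_a-1)^2}{\sin^2\theta_a}
=\frac{(c-\cos\theta_a)^2}{\sin^2\theta_a}<\tan^2\phi_a .
\]
Thus $a$ is strictly closer to $y$ than every other $x\in\pm\cA_c$, and these satisfy $\langle y,x\rangle<1$. A slight increase of $t$ makes $\langle y,a\rangle<1$ as well.
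\end{proof}

\subsection{A two-sided criterion}
To obtain exact constants, we replace the isolation radius by the Voronoi cell of the outlier, and the covering radius by the local quantity $\psi(u_a)$. For an outlier with $\theta_a<\pi/2$ let
\[
\cU_a=\cS_0\cap u_a^\perp,\qquad \cE_a=(\cU_a+\Re a)^\perp,\qquad e_a'=\sin\theta_a\,u_a-\cos\theta_a\,e_a .
\]
Then $\dim\cE_a=m$, $e'_a\in\cE_a$, and $u_a=\cos\theta_a\,a+\sin\theta_a\,e_a'$. Define
\begin{gather*}
\cV_a=\{w\in a^\perp:\langle a+w,x\rangle\le1\text{ for all }x\in\pm\cA_c\},\\
H_a=\sup\{\langle w,e_a'\rangle:w\in\cV_a\cap\cE_a\},\qquad
\Delta_a=H_a\sin\theta_a-\psi(u_a).
\end{gather*}
The cell $\cV_a$ contains the ball of radius $\tan\phi_a$ in $a^\perp$. Consequently $H_a\ge\tan\phi_a\ge\phi_a$, and
\begin{equation}\label{eq:cone}
\phi_a\,|z-\langle z,a\rangle a|\le1-\langle z,a\rangle\qquad(z\in\cK_c).
\end{equation}

\begin{lemma}\label{lem:two}
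Let $\gamma_0\le\gamma\le1/2$.

(a) If BP fails, then some outlier $a$ satisfies $\phi_a\sin\theta_a\le2\gamma^2$ and, in case $\phi_a\ge2\gamma$, also $\Delta_a\le24\gamma^3/\phi_a$.

(b) If some outlier $a$ has $\phi_a\ge2\gamma$ and $\Delta_a\le-24\gamma^3/\phi_a$, then BP fails.
\end{lemma}
\begin{proof}
We drop the subscript $a$. First we show that
\begin{equation}\label{eq:lip}
\big|\,\|tu+f\|_{\cK_0}-t(1+\psi(u))\big|\le6\gamma|f|\qquad(t\ge\tfrac12,\ f\in\cU,\ |f|\le\gamma).
\end{equation}
By \eqref{eq:norm}, a dual point $v$ that attains the norm of a nonzero vector is within angle $\gamma_0$ of that vector. If the vector is $u$ or $tu+f$, then $\angle(v,u)\le3\gamma$, and $|v|\le2$ gives $|\langle v,f\rangle|\le6\gamma|f|$. These two choices of $v$ give the two inequalities in \eqref{eq:lip}.

(a) Take $z$ as in \eqref{eq:crit}, so that $|z|\ge\cos\gamma$. Since $z\in\cK_c$, after changing its sign if necessary there is an outlier $a$ with $\langle z,a\rangle\ge|z|^2\ge1-\gamma^2$. Write $z=tu+f$ with $f\in\cU$. Then $t\ge1/2$ and $z-\langle z,a\rangle a=t\sin\theta\,e'+f$. By \eqref{eq:cone}, $\phi\sin\theta\le2\gamma^2$ and $\phi|f|\le\gamma^2$.

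Now let $\phi\ge2\gamma$. Testing $z$ against $a+w$ for $w\in\cV\cap\cE$, and using \eqref{eq:lip}, we get
\[
t(\cos\theta+H\sin\theta)\le1\le\|z\|_{\cK_0}\le t(1+\psi(u))+6\gamma^3/\phi .
\]
Hence $\Delta\le1-\cos\theta+12\gamma^3/\phi$. Finally, $1-\cos\theta\le4\gamma^4/\phi^2\le2\gamma^3/\phi$.

(b) Here $H\sin\theta\le\psi(u)\le\gamma^2$. So $H$ is finite, $\sin\theta\le\gamma/2$, and $g:=\cos\theta+H\sin\theta\in[1/2,2]$. Apply duality to the linear program that defines $H$. It gives weights $\mu_x\ge0$, indexed by $x\in\pm(\cA_c\setminus\{a\})$, such that $\sum\mu_x(1-\langle a,x\rangle)=H$ and the projection of $\sum\mu_xx$ onto $\cE$ is $e'$. Therefore
\[
z:=a+\frac{\sin\theta}{g}\sum_x\mu_x(x-a)=\frac ug+f\qquad\text{for some }f\in\cU .
\]
Since $1-\langle a,x\rangle\ge2\sin^2\phi\ge\phi^2$, we have $(\sin\theta/g)\sum\mu_x\le2\gamma^2/\phi^2\le1$. Thus $z\in\cK_c\cap\cS_0$. Moreover $1-\langle z,a\rangle=H\sin\theta/g\le2\gamma^2$, so \eqref{eq:cone} gives $|f|\le2\gamma^2/\phi\le\gamma$. From \eqref{eq:lip} and $1+\psi(u)\ge g-\Delta$ we conclude that
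\[
\|z\|_{\cK_0}\ge1-\Delta/2-12\gamma^3/\phi\ge1 .\qedhere
\]
\end{proof}

\section{Subspace-Sparse Recovery: Randomized Results}\label{sec:rand}

\subsection{Main results}
We begin with an explicit bound that is valid for all dimensions and sample sizes.

\begin{proposition}\label{prop:explicit}
For any inliers spanning $\cS_0$ and $N$ independent uniform outliers,
\[
\Pr(\text{BP fails})\le\Pr(\text{TRC fails})\le\frac pn\,T\,N^{1+m/p}\,(2\sin\gamma_0\tan\gamma_0)^m .
\]
\end{proposition}
\begin{proof}
An outlier that violates the TRC has $\cos\theta_a\ge\cos\gamma_0$ by \eqref{eq:norm}, and hence $\sin\theta_a\tan\phi_a\le\sin\gamma_0\tan\gamma_0$. The variable $\phi_a$ is independent of $a$. Since $\sin2\phi_a\le2\tan\phi_a$, Lemma \ref{lem:measure}(a) gives
\begin{equation}\label{eq:small}
\Pr(\tan\phi_a<t)\le N(2t)^p\qquad(t>0).
\end{equation}
As $p>m$, integration yields $\E\cot^m\phi_a\le(p/n)(2N^{1/p})^m$. Now apply Lemma \ref{lem:measure}(c) and sum over the outliers.
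\end{proof}

\subsubsection{Fixed dimensions}
The constants in our next result are moments of two functionals of a Poisson process. For a locally finite set $\Xi\subset\Re^k$ let
\begin{gather*}
\cF(\Xi)=\{(t,w)\in[0,\infty)\times\Re^k:\ t+\langle w,\xi\rangle\le|\xi|^2/2\text{ for all }\xi\in\Xi\},\\
\Psi(\Xi)=\sup\{t:(t,w)\in\cF(\Xi)\},\qquad
H(\Xi)=\sup\{w_1:(0,w)\in\cF(\Xi),\ w\in\Re^m\times\{0\}\},
\end{gather*}
where $H$ is used only for $k=p$. Let $\Pi_k$ be a Poisson process of unit intensity on $\Re^k$, and put $\Psi_*=\Psi(\Pi_n)$ and $H_*=H(\Pi_p)$. We need the typical spacings of the inliers and of the outliers, and the typical covering radius of the inliers. These are
\[
\epsilon=\Big(\frac{\omega_d}{2M}\Big)^{1/n},\qquad R=\Big(\frac{\omega_D}{2N}\Big)^{1/p},\qquad
\gamma_*=\epsilon\Big(\frac{\log M}{v_n}\Big)^{1/n}.
\]

\begin{theorem}\label{thm:fixed}
Fix $2\le d<D$ and $\kappa\in(0,\infty)$. In the random model, let $M\to\infty$ with $N=M^{\kappa+o(1)}$. Define
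\begin{align*}
\Lambda_\PRC=\Lambda_\DRC&=TN\gamma_*^m,\\
\Lambda_\UDC=\Lambda_\OMP&=TN\epsilon^m\,\E[(2\Psi_*)^{m/2}],\\
\Lambda_\BP&=TN(\epsilon^2/R)^m\,\E[\Psi_*^m]\,\E[H_*^{-m}].
\end{align*}
The expectations are positive and finite, and for each $X\in\{\PRC,\DRC,\UDC,\OMP,\BP\}$,
\[
\Pr(X\text{ fails})=(1+o(1))\,(1-e^{-\Lambda_X}).
\]
\end{theorem}

The error is relative. The theorem therefore gives the exact rate of decay when $\Lambda_X\to0$, as well as the limit in the critical window.

\subsubsection{Growing dimensions}
For $\delta\in(0,1)$ let
\[
I(\theta)=\frac\delta2\log\frac{\delta}{\cos^2\theta}+\frac{1-\delta}2\log\frac{1-\delta}{\sin^2\theta}\qquad(0<\theta<\pi/2).
\]
This function decreases from $\infty$ to $0$ on $(0,\arccos\sqrt\delta\,]$. For $\alpha>0$, let $\Theta(\alpha)$ be the solution of $I(\theta)=\alpha$ in that interval, and let $\Phi(\alpha)=\arcsin e^{-\alpha}$. With $\cL(r)=-\frac12\log(1-r^2)$, define
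\begin{equation}\label{eq:F}
r_\delta(\alpha)=\frac{\cos\Phi(\alpha)}{\cos(\Phi(\alpha)-\Theta(\alpha))},\qquad
F_\delta(\alpha)=\frac{\cL(r_\delta(\alpha))}{\alpha},\qquad
F_\delta(0)=\frac1{1-\delta},\qquad F_\delta(\infty)=\frac{2-\delta}{2-2\delta}.
\end{equation}
Lemma \ref{lem:mono} shows that $F$ is continuous on $(0,1)\times[0,\infty]$.

\begin{theorem}\label{thm:high}
In the random model, let $D\to\infty$ with $d/D\to\delta\in(0,1)$, $M/d\to\infty$ and $N/D\to\infty$. Put
\[
\alpha_D=\frac{\log(N/D)}{D},\qquad\beta_D=\frac{\log(M/d)}{d},
\]
and suppose that $\alpha_D\to\alpha\in[0,\infty]$. If $\liminf\beta_D/\alpha_D>F_\delta(\alpha)$, then BP succeeds w.h.p. If $\limsup\beta_D/\alpha_D<F_\delta(\alpha)$, then BP fails w.h.p.
\end{theorem}

\subsection{Geometric interpretations}
Each $\Lambda_X$ is the expected number of outliers in a thin neighborhood of $\cS_0$. For the PRC its width is $\gamma_0$. The DRC gains nothing to first order, because the typical spacing of the dual points is much smaller than $\gamma_0$. OMP is misled when an outlier is closer to a signal than all inliers are, which gives width of order $\epsilon$.

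For BP, the outlier must be combined with other outliers to cancel its component in $\cS_0^\perp$. Its neighbors are at distance about $R$, so this costs about $\theta_aR$ in $\ell_1$ norm. The representation by inliers has an excess cost of about $\epsilon^2$. The width is therefore of order $\epsilon^2/R$, which is much smaller than $\epsilon$ at the threshold.

Theorem \ref{thm:high} reflects the same mechanism. Roughly, $\cK_c$ contains the ball of radius $\cos\Phi$ and has a vertex at angle $\Theta$ from $\cS_0$. The tangent from that vertex to the ball crosses $\cS_0$ at distance $r_\delta(\alpha)$ from the origin. The main task is to prove that no combination of several outliers reaches substantially farther.

\subsection{Roadmap of proof}
The lemmas below and Theorem \ref{thm:section} are proved in the appendices.

\subsubsection{Local limits}
Let $\mathcal X$ be a finite subset of $\Sp^k$ and $u\in\Sp^k$. Let $\Xi_u\subset u^\perp\cong\Re^k$ be the image of $(\pm\mathcal X)\setminus\{-u\}$ under the stereographic projection $x\mapsto2(x-\langle x,u\rangle u)/(1+\langle x,u\rangle)$. Put $\rho(\Xi)=\sup\{\sqrt{|w|^2+2t}:(t,w)\in\cF(\Xi)\}$.

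\begin{lemma}\label{lem:local}
(a) Let $t\ge0$ and $w\perp u$. Then $\langle(1+t)u+w,x\rangle\le1$ for all $x\in\pm\mathcal X$ if and only if $(t,w)/(1+t/2)\in\cF(\Xi_u)$.

(b) The points of $\Xi$ of norm at most $3r$ determine whether $\rho(\Xi)\le r$. If this holds, they also determine $\cF(\Xi)$.

(c) Fix $k\ge1$. Let $\mathcal X$ consist of independent uniform points, whose number is $K$ or is Poisson with mean $K$, and let $\ell=(\omega_{k+1}/2K)^{1/k}$. Then $\Pr(\rho(\Xi_u)>r)\le Ce^{-c(r/\ell)^k}$ for $r\le1$, where $c,C>0$ depend only on $k$. As $K\to\infty$, we have $\Psi(\Xi_u)/\ell^2\to\Psi(\Pi_k)$ and, for $k=p$, $H(\Xi_u)/\ell\to H_*$ in distribution. At fixed points $u'\ne\pm u$ the convergence is joint, with independent limits.
\end{lemma}

\begin{lemma}\label{lem:in}
Fix $d$, and let $\gamma=\epsilon\log^2M$ and $\cG=\{\gamma_0\le\gamma\}$. As $M\to\infty$, $\Pr(\cG^c)$ decays faster than every power of $M$. For every $j>0$,
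\[
\one_\cG\,\epsilon^{-2j}\!\int\psi^j\,d\sigma\to\E\Psi_*^j\in(0,\infty)
\qquad\text{and}\qquad\one_\cG\,(\gamma_0/\gamma_*)^j\to1\qquad\text{in }L^1 .
\]
\end{lemma}

\subsubsection{The effect of a wrong selection on OMP}
If the UDC is strictly violated, OMP selects an outlier for some signal. This alone does not prove failure, because the final coefficient of that outlier may be zero. The next lemma shows that such a correction is unlikely.

\begin{lemma}\label{lem:omp}
Fix the inliers, a unit vector $b\in\cS_0$ that is not in the span of any $d-1$ inliers, and an outlier $a$ with $\langle a,b\rangle>\|A_0^\top b\|_\infty$. Put $\chi=\angle(a,b)$. Let the other $N-1\ge D$ outliers be independent and uniform, and let $\gamma'$ be the covering radius of them and their negatives. If $0<\tau<\min\{1/2,\sin\theta_a\cot\chi\}$, then the output of OMP on $b$ is subspace-sparse with probability at most
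\[
N\chi^p+C\tau+\Pr(\sin\gamma'>\tau),
\]
where $C$ depends only on $D$.
\end{lemma}

Theorem \ref{thm:fixed} follows from Lemmas \ref{lem:two}--\ref{lem:omp} and a Poisson approximation; see Appendix \ref{app:fixed}.

\subsubsection{The two polytopes in high dimension}
Let $r_c=\max\{|z|:z\in\cK_c\cap\cS_0\}$.

\begin{theorem}\label{thm:section}
Under the assumptions of Theorem \ref{thm:high}, $\cL(r_c)/\alpha_D\to F_\delta(\alpha)$ in probability.
\end{theorem}

\begin{lemma}\label{lem:inhigh}
Under the same assumptions, $\cL(\cos\gamma_0)/\beta_D\to1$ and $\cL(1/\|u\|_{\cK_0})/\beta_D\to1$ in probability, for any deterministic unit vectors $u\in\cS_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:high}]
The function $\cL$ is increasing. In the first case, $r_c<\cos\gamma_0$ w.h.p., and BP succeeds by \eqref{eq:norm} and \eqref{eq:crit}. In the second case, condition on the outliers and let $r_cu$ be a farthest point of $\cK_c\cap\cS_0$. The law of $\|u\|_{\cK_0}$ does not depend on the unit vector $u$. Hence $r_c>1/\|u\|_{\cK_0}$ w.h.p., and BP fails by \eqref{eq:crit}.
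\end{proof}

\section{Applications}\label{sec:app}

\subsection{The largest recoverable dimension}
\begin{corollary}\label{cor:dim}
Fix $2\le d<D$, and let $M\to\infty$ with $N/M\to\lambda\in(0,\infty)$.

(a) The PRC and the DRC hold w.h.p.\ if $D\ge2d$, and fail w.h.p.\ otherwise.

(b) OMP succeeds w.h.p.\ if $D\ge2d$, and fails w.h.p.\ if $D\le2d-2$. If $D=2d-1$, its success probability has a limit in $(0,1)$.

(c) BP succeeds w.h.p.\ if $d-1<(2-\sqrt2)(D-1)$, and fails w.h.p.\ otherwise.
\end{corollary}
\begin{proof}
In Theorem \ref{thm:fixed},
\[
\Lambda_\DRC\asymp M^{1-m/n}(\log M)^{m/n},\qquad\Lambda_\OMP\sim cM^{1-m/n},\qquad
\Lambda_\BP\asymp M^{(n^2-2m^2)/(np)},
\]
with $c>0$. The last exponent is never zero, since $\sqrt2$ is irrational. It is negative exactly when $n<(2-\sqrt2)p$.
\end{proof}

Even where \eqref{eq:YV} applies, the true exponent $m/n-1$ for the DRC is more than twice the exponent $D/(2d)-d$. By Proposition \ref{prop:explicit} and Lemma \ref{lem:in}, the TRC holds w.h.p.\ in the whole range where BP succeeds in (c). For example, if $d=5$ and $D=8$, then w.h.p.\ the TRC holds while the DRC, the UDC and OMP all fail.

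For a plane in $\Re^3$ the constants are elementary. Here $2\Psi_*$ is a product of two independent standard exponential variables, and $\Pr(H_*>h)=e^{-\pi h^2}$. Hence
\[
\Pr(\text{DRC holds})\to0,\qquad\Pr(\text{OMP succeeds})\to e^{-\pi^2\lambda/4},\qquad
\Pr(\text{BP fails})\sim\sqrt{\frac{\pi^5\lambda^3}{8M}} .
\]

In Theorem \ref{thm:high}, the assumption $N/M\to\lambda$ gives $\beta_D/\alpha_D\to1/\delta$. So BP succeeds w.h.p.\ if $\delta F_\delta(\alpha)<1$, and fails w.h.p.\ if $\delta F_\delta(\alpha)>1$. The critical value of $\delta$ is $1/2$ for $\alpha=0$, and $2-\sqrt2$ for $\alpha=\infty$. For $\alpha=0$ the DRC certifies no positive $\delta$, because Lemma \ref{lem:inhigh} shows that even a single outlier has $\|Pa\|_{\cK_0}\to\infty$ in probability.

\subsection{The number of tolerated outliers}
For fixed $d$ and $D$, Theorem \ref{thm:fixed} places the transition of OMP at $N\asymp M^{m/n}$, and that of BP at
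\[
N\asymp M^{\frac mn\cdot\frac{2p}{p+m}} .
\]
Since $p>m$, BP tolerates polynomially more outliers than OMP for every pair $2\le d<D$.

\section{Related Works and Future Directions}

\subsection{Related works and comparison}
The closest earlier result is \cite[Theorem 9]{YV}, which we compared with ours in Section \ref{sec:app}. Later work on recovery of all signals in a subspace has concentrated on deterministic conditions. Robinson, Vidal and You \cite{RVY} characterize the success of BP by the existence of suitable vectors in $v+\cS_0^\perp$ for all dual points $v$. Kaba et al.\ \cite{Kaba} characterize it by a nullspace property. Being equivalent to success, these conditions cannot be weakened, and Theorems \ref{thm:fixed} and \ref{thm:high} determine when they hold in the random model. The geometric sufficient conditions for universal recovery in \cite{RVY} all imply the UDC. By Theorem \ref{thm:fixed}, none of them reaches the threshold of BP.

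For subspace clustering, Soltanolkotabi and Cand\`es \cite{SC} and You, Robinson and Vidal \cite{YRV} analyze BP and OMP on random unions of subspaces. They allow $d$ to be linear in $D$ up to logarithmic factors. Their results are sufficient conditions, and concern the finitely many data points as signals.

Several of our tools come from stochastic geometry. The asymptotics of $\gamma_0$ in Lemma \ref{lem:in} are known; see Reznikov and Saff \cite{RS}. Parabolic and Poisson--Delaunay limits of random convex hulls, of the kind used in Lemma \ref{lem:local}, are studied in \cite{CSY,EN}. Lemma \ref{lem:inhigh} is a variant of results on facet heights by Bonnet and O'Reilly \cite{BO}, and on support and radial functions by Calka and Dadoun \cite{CD}. We include short proofs of the versions that we need.

Radii of sections are estimated up to constant or logarithmic factors for random polytopes in \cite{GHT}, and bounds for general convex bodies are given in \cite{GLTV}. For $\alpha=0$, the upper bound in Theorem \ref{thm:section} follows Gordon's approach to the low $M^*$-estimate \cite{G85,G88}, together with the soft-thresholding bound used in compressed sensing \cite{Sto}. For $0<\alpha<\infty$ the low $M^*$-estimate gives $\cos\Phi(\alpha)/\sqrt{1-\delta}$, which is strictly larger than $r_\delta(\alpha)$. To our knowledge, formula \eqref{eq:F} and the volume argument that proves it are new.

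\subsection{Future directions}
Theorem \ref{thm:high} concerns BP only. Lemma \ref{lem:omp} needs outliers that are dense on the sphere, and we have not determined the threshold of OMP for proportional dimensions. We also do not treat bounded densities $M/d$ and $N/D$, noise, or outliers that themselves lie on subspaces.

\section{Conclusion}
We have found the exact range of dimensions in which a densely sampled random dictionary gives subspace-sparse representations of all signals, together with the asymptotic failure probabilities. In fixed dimension, OMP and the known geometric conditions stop at half of the ambient dimension. BP goes further, because it must pay to cancel the part of an outlier that leaves the subspace. Accounting for this cost gives a weaker deterministic condition, the threshold $2-\sqrt2$, and the phase boundary of BP in high dimension.

\appendices
\section{Proof of Lemma \ref{lem:measure}}\label{app:back}
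(a) The number $q_k(r)$ is proportional to $\int_0^{\sin r}x^{k-2}(1-x^2)^{-1/2}dx$. The substitution $x=y\sin r$ gives the upper bound. For the lower bound, the absolute value of a coordinate of a uniform point has density at least $c\sqrt k(1-t^2)^{(k-3)/2}$ on $[0,1)$. Let $t_1^2=\cos^2r+k^{-1}\sin^2r$. Then
\[
q_k(r)\ge\frac{c\sqrt k}{t_1}\int_{\cos r}^{t_1}t(1-t^2)^{(k-3)/2}dt
=\frac{c\sqrt k\,\sin^{k-1}r}{(k-1)t_1}\Big(1-(1-1/k)^{(k-1)/2}\Big),
\]
and $(1-1/k)^{k-1}\le1/2$.

(b) If the covering radius exceeds $r$, some dual point $v$ has $|v|>1/\cos r$. It is determined by $k$ linearly independent equations $\langle v,a_i\rangle=\pm1$, and none of the other $K-k$ points is within angle $r$ of $\pm v$. Take a union bound over the equations.

(c) The first claim follows from rotation invariance. The vector $Qa$ has length $\sin\theta_a$, and density $(\omega_d/\omega_D)(1-|y|^2)^{d/2-1}$ on the unit ball of $\cS_0^\perp$. Integrate it over $|y|\le\sin\theta$ and use $d\ge2$. \qed

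\section{Proofs for fixed dimensions}\label{app:fixed}
In this appendix $c$ and $C$ are positive constants that do not depend on the sample sizes.

\subsection{Proof of Lemma \ref{lem:local}}
(a) The inverse projection is $x=((4-|\xi|^2)u+4\xi)/(4+|\xi|^2)$. It turns $\langle(1+t)u+w,x\rangle\le1$ into $t+\langle w,\xi\rangle\le(1+t/2)|\xi|^2/2$. The point $-u$ imposes no constraint.

(b) For $t\ge0$, we have $(t,w)\in\cF(\Xi)$ exactly when the open ball with center $w$ and radius $\sqrt{|w|^2+2t}$ misses $\Xi$. So $\cF(\Xi)$ describes the empty open balls whose closure contains the origin. This family is closed under shrinking towards the origin. Thus $\rho(\Xi)>r$ exactly when it has a member of radius in $(r,3r/2]$. Membership of a ball of radius at most $3r/2$ is decided by the points of norm at most $3r$.

(c) If $\rho(\Xi_u)>r$, there is an empty ball of radius $r$ whose center has norm at most $r$. By a net argument, it contains one of $C$ fixed balls of radius $r/2$ inside $\{|\xi|\le2r\}$. For $r\le1$, each of these is empty with probability at most $e^{-cKr^k}$. This proves the tail bound. The same argument applies to $\Pi_k$, with $\ell=1$ and all $r$.

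The projection is an isometry to first order at $u$, and $\pm\mathcal X$ has $\ell^{-k}$ points per unit area on average. By the Poisson limit theorem, the restriction of $\Xi_u/\ell$ to a fixed ball converges in total variation to that of $\Pi_k$. For $u'\ne\pm u$ the relevant regions of the sphere are eventually disjoint, which gives joint convergence with independent limits. By (b) and the tail bound, restricting to a large fixed ball changes $\cF$ with arbitrarily small probability. The claims follow, since $\Psi$ and $H$ are homogeneous of degrees two and one. \qed

\subsection{Proof of Lemma \ref{lem:in}}
For $r\to0$ we have $Mq_d(r)\sim v_n(r/\epsilon)^n$. So Lemma \ref{lem:measure}(b) gives $\Pr(\cG^c)\le CM^de^{-c\log^2M}$.

Apply Lemma \ref{lem:local} to the inliers. Part (a) and the convexity of $\cF$ give
\[
\Psi(\Xi_u)=\frac{\psi(u)}{1+\psi(u)/2}\le2 .
\]
Also $\Psi\le\rho^2/2$. By part (c), all moments of $Z(u)=(\Psi(\Xi_u)/\epsilon^2)^j$ are therefore bounded in $M$, and those of $\Psi_*$ are finite. Hence $\E Z(u)\to\E\Psi_*^j$, and $\E[Z(u)Z(u')]\to(\E\Psi_*^j)^2$ for $u'\ne\pm u$. By dominated convergence, $\int Z\,d\sigma\to\E\Psi_*^j$ in $L^2$. On $\cG$ we have $\psi(u)=(1+o(1))\Psi(\Xi_u)$ uniformly, which proves the first limit. It is positive because $0\notin\Pi_n$ almost surely.

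Fix $\eta\in(0,1)$. The unit sphere of $\cS_0$ has an $\eta\gamma_*$-net with $O(M)$ points. Each net point is farther than $(1+\eta)\gamma_*$ from $\pm\cA_0$ with probability $M^{-(1+\eta)^n+o(1)}$. So $\Pr(\gamma_0>(1+2\eta)\gamma_*)\le M^{-\eta/2}$ for large $M$.

Conversely, there are at least $cM/\log M$ disjoint antipodal pairs of caps of radius $(1-\eta)\gamma_*$. Each pair contains no inlier with probability $M^{-(1-\eta)^n+o(1)}$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs w.h.p. Thus $\gamma_0/\gamma_*\to1$ in probability. The polynomial tail bound and $\gamma/\gamma_*\le C\log^2M$ give the convergence in $L^1$. \qed

\subsection{Proof of Lemma \ref{lem:omp}}
Except with probability $N\chi^p$, no other outlier is within angle $\chi$ of $\pm b$, and OMP selects $a$ first. Consider an auxiliary run that is forced to select $a$ first, and afterwards may select only outliers. Let $r_1,r_2,\dots$ be its normalized nonzero residuals.

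Work on the event $\sin\gamma'\le\tau$. If $\dist(r_j,\cS_0)>\tau$, then some outlier is strictly closer to $\pm r_j$ than every inlier. So the true run follows the auxiliary run as long as this inequality holds. It holds for $j=1$, because $\dist(r_1,\cS_0)=\sin\theta_a\cot\chi$.

Let $2\le j\le m$, and suppose that $r_j$ exists. It is orthogonal to $a$ and to the second selected atom, which is within angle $\gamma'$ of $\pm r_1$. Hence $|\langle r_j,r_1\rangle|\le\tau$, and the projection of $r_j$ onto $\{a,b\}^\perp=\{a,r_1\}^\perp$ has length at least $1/2$. The auxiliary run commutes with the orthogonal maps that fix $a$ and $b$. These maps preserve $\gamma'$ and the law of the other outliers. The direction of the projection is therefore uniform in $\{a,b\}^\perp$. Since $m\ge2$, this space contains a unit vector $e\in\cS_0^\perp$. We have $\dist(r_j,\cS_0)\ge|\langle r_j,e\rangle|$, and $|\langle r_j,e\rangle|\le\tau$ has probability at most $C\tau$.

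Outside these exceptional events, either OMP stops having selected only outliers, or its first $m+1$ atoms are outliers. In the second case it selects at most $D-m-1=d-1$ inliers, and they cannot represent $b$. In neither case is the output subspace-sparse. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}
Let $\gamma$ and $\cG$ be as in Lemma \ref{lem:in}, and put $L=\log M$. Each $\Lambda=\Lambda_X$ is at least $M^{-C}$, so $\Pr(\cG^c)=o(1-e^{-\Lambda})$. By concavity, $(1-e^{-\Lambda Y})/(1-e^{-\Lambda})$ lies between $1$ and $Y$ for $Y\ge0$. Therefore
\begin{equation}\label{eq:mix}
Y\to1\text{ in }L^1\quad\Longrightarrow\quad\E[1-e^{-\Lambda Y}]\sim1-e^{-\Lambda}.
\end{equation}
By passing to subsequences, we may assume that $\Lambda$ is bounded or tends to infinity.

\subsubsection{The PRC, the DRC and the UDC}
Given the inliers, condition $X$ fails exactly when an outlier falls in a certain set $B_X$. On $\cG$, this set is contained in $\{\theta_a\le\gamma\}$, so the conditional failure probability is $1-\exp(-(1+o(1))N\sigma(B_X))$. By \eqref{eq:mix}, it suffices to prove that
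\begin{equation}\label{eq:area}
\one_\cG\,N\sigma(B_X)/\Lambda_X\to1\quad\text{in }L^1 .
\end{equation}
We have $B_\PRC=\{\theta_a\le\gamma_0\}$ and $B_\UDC=\{(1+\psi(u_a))\cos\theta_a\ge1\}$. By Lemma \ref{lem:measure}(c), uniformly on $\cG$,
\[
\sigma(B_\PRC)\sim T\gamma_0^m,\qquad\sigma(B_\UDC)\sim T\int(2\psi)^{m/2}d\sigma .
\]
In both cases \eqref{eq:area} follows from Lemma \ref{lem:in}.

For a unit vector $u\in\cS_0$, take a dual point $v=(1+\psi(u))u+w$ with $w\perp u$. Lemma \ref{lem:local}(a) gives $\angle(v,u)\le|w|/(1+\psi(u))\le\rho(\Xi_u)$, where $\Xi_u$ is formed from the inliers. Hence
\[
\{a:\theta_a+\rho(\Xi_{u_a})\le\gamma_0\}\subseteq B_\DRC\subseteq B_\PRC .
\]
Since $\gamma_*/\epsilon\to\infty$, Lemma \ref{lem:local}(c) shows that $\sigma\{u:\rho(\Xi_u)>\eta\gamma_*\}\to0$ in probability for every $\eta>0$. So $\sigma(B_\DRC)/\sigma(B_\PRC)$, which is at most one, tends to one in probability. This proves \eqref{eq:area} for the DRC.

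\subsubsection{OMP}
The UDC implies success, so only the lower bound on the failure probability remains. We use Lemma \ref{lem:omp} with $\tau=L^{-4}$. Lemma \ref{lem:measure} gives $\Pr(\sin\gamma'>\tau)\to0$.

Suppose that $\Lambda\asymp N\epsilon^m$ is bounded, and fix inliers in $\cG$. Let
\[
B=\{a:\|Pa\|_{\cK_0}>1,\ \theta_a\ge\epsilon/L\}.
\]
This set differs from $B_\UDC$ by measure $O((\epsilon/L)^m)$, so it also satisfies \eqref{eq:area}. For $a\in B$, the unit vectors $b\in\cS_0$ with $\langle a,b\rangle>\|A_0^\top b\|_\infty$ form a nonempty open set. We choose one outside the spans of $d-1$ inliers. It has $\chi\le\gamma$, so
\[
N\chi^p\le C\Lambda\epsilon^nL^{2p}\to0,\qquad\sin\theta_a\cot\chi\ge cL^{-3}>\tau .
\]
Thus, conditionally on a given outlier lying in $B$, OMP succeeds with probability $o(1)$, uniformly. By a union bound, the event that $\cG$ holds, some outlier lies in $B$, and OMP succeeds has probability $o(\Lambda)$. The claim now follows from \eqref{eq:mix}.

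Suppose that $\Lambda\to\infty$. Fix $K>0$ and let $\vartheta=(K/(TN))^{1/m}=o(\epsilon)$. The number of outliers with $\theta_a\le\vartheta$ has mean $K+o(1)$, and is zero with probability $e^{-K}+o(1)$. Condition on a given outlier $a$ being one of them, and take $b=u_a$, so that $\chi=\theta_a$. The inliers satisfy the assumptions of Lemma \ref{lem:omp} except with probability $M\vartheta^n\to0$. Moreover $N\vartheta^p\to0$ and $\sin\theta_a\cot\chi\to1$. Hence OMP succeeds with probability at most $e^{-K}+o(1)$, and $K$ is arbitrary.

\subsubsection{BP}
By \eqref{eq:crit}, the failure probability is nondecreasing in $N$. The case $\Lambda\to\infty$ therefore follows from the bounded case, by lowering $N$ until $\Lambda$ tends to a large constant. By the same monotonicity we may let the number of outliers be Poisson with mean $N$. Indeed, Poisson variables with means $N\pm N^{2/3}$ bracket $N$ except with probability $Ce^{-cN^{1/3}}=o(\Lambda)$, and this change of mean multiplies $\Lambda$ by $1+o(1)$. The bound \eqref{eq:small} remains valid. Expected numbers of outliers are computed below by the Mecke formula \cite[Theorem 4.1]{LP}, that is, by adding a point $a$ to the process and integrating against $N\,d\sigma(a)$.

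So assume that $\Lambda\asymp(\epsilon/R)^{2m}R^{-n}$ is bounded. Then $\epsilon/R\le M^{-c}$. Fix inliers in $\cG$; all estimates below are uniform in them. Put
\[
\phi_*=RL^{-5m},\qquad r=RL^2,\qquad\tau=2\gamma^2/\phi_*,\qquad\eta=24\gamma^3/(\phi_*\epsilon^2).
\]
Then $\eta\to0$, $\gamma=o(\phi_*)$ and $\tau=o(r)$. For an outlier $a$, form $\Xi_a$ from the other outliers. Lemma \ref{lem:local}(a) gives $\cV_a=\{w:(0,w)\in\cF(\Xi_a)\}$. Hence $H_a=H(\Xi_a)$ in suitable orthonormal coordinates on $a^\perp$, and the law of $(\phi_a,H_a,\rho(\Xi_a))$ does not depend on $a$.

Call $a$ \emph{regular} if $\phi_a\ge\phi_*$ and $\rho(\Xi_a)\le r$. Let $W_\pm$ be the number of regular outliers with $\Delta_a\le\pm\eta\epsilon^2$. Each of them has $\sin\theta_a\le(\gamma^2+\eta\epsilon^2)/\phi_*\le\tau$.

\emph{Step 1: reduction to $W_\pm$.} By Lemma \ref{lem:two}, BP fails if $W_->0$. If BP fails, then either $W_+>0$ or some irregular outlier has $\phi_a\sin\theta_a\le2\gamma^2$. By Lemma \ref{lem:measure}(c), Lemma \ref{lem:local}(c) and \eqref{eq:small}, the expected number of such irregular outliers is at most
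\[
CN\gamma^{2m}\,\E[\phi_a^{-m};\,\phi_a<\phi_*]+CNe^{-cL^2}
\le CN\gamma^{2m}R^{-p}\phi_*^{\,n}+o(\Lambda)
\le C\Lambda L^{4m-5mn}+o(\Lambda)=o(\Lambda).
\]

\emph{Step 2: the means.} By Lemma \ref{lem:measure}(c),
\[
\E[W_\pm\mid\cA_0]=(1+o(1))\,TN\,\E[H_a^{-m};\,a\text{ regular}]\int(\psi\pm\eta\epsilon^2)_+^m\,d\sigma .
\]
The point $a$ is regular w.h.p., and $H_a/R\to H_*$ in distribution. Since $H_a\ge\tan\phi_a$, the bound \eqref{eq:small} gives $\Pr(H_a<tR)\le Ct^p$. As $p>m$, the variables $(R/H_a)^m$ are uniformly integrable. Thus $R^m\E[H_a^{-m};\,a\text{ regular}]\to\E H_*^{-m}<\infty$. The limit is positive because $H_*\le\rho(\Pi_p)<\infty$ almost surely. With Lemma \ref{lem:in} we obtain $\E[W_\pm\mid\cA_0]=\Lambda Y_\pm$, where $\one_\cG Y_\pm\to1$ in $L^1$.

\emph{Step 3: Poisson approximation.} We use the following case of \cite[Theorem 1]{AGG}. Let $I_i$ be finitely many indicators, and let $\sim$ be a reflexive relation such that each $I_i$ is independent of $\{I_j:j\not\sim i\}$. Then
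\[
\Big|\Pr\Big(\sum_iI_i=0\Big)-e^{-\sum_i\E I_i}\Big|\le\sum_{i\sim j}\E I_i\,\E I_j+\sum_{i\sim j,\,i\ne j}\E[I_iI_j].
\]

Identify antipodal points, which does not affect $W_\pm$. Partition $\{\sin\theta_a\le\tau\}$ into finitely many cells of diameter at most $r$. Let $\nu_i$ be the expected number of outliers in cell $i$, and let $I_i$ indicate that this cell contains an outlier counted by $W_\pm$. By Lemma \ref{lem:local}(b), $I_i$ depends only on the outliers within angle $3r$ of the cell. So we may let $i\sim j$ mean that the two cells are within angle $6r$. Conditionally on the inliers,
\[
\E I_i\le\nu_i,\qquad\E[I_iI_j]\le\nu_i\nu_j\quad(i\ne j),\qquad0\le\E W_\pm-\sum_i\E I_i\le\sum_i\nu_i^2 .
\]
If $a$ and $a'$ lie in related cells, then $u_a$ and $u_{a'}$ are within angle $10r$. By Lemma \ref{lem:measure}(c),
\[
\sum_{i\sim j}\nu_i\nu_j\le C(N\tau^m)^2r^n\le C\Lambda^2L^CR^n=o(\Lambda).
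\]
Therefore $\Pr(W_\pm>0\mid\cA_0)=1-e^{-\Lambda Y_\pm}+o(\Lambda)$ on $\cG$. Step 1 and \eqref{eq:mix} complete the proof. \qed

\section{Proofs for growing dimensions}\label{app:high}

\subsection{The threshold function}
\begin{lemma}\label{lem:mono}
The function $\Phi-\Theta$ is positive and strictly decreasing on $(0,\infty)$. The function $F$ is continuous on $(0,1)\times[0,\infty]$.
\end{lemma}
\begin{proof}
We have $I'(\theta)=\delta\tan\theta-(1-\delta)\cot\theta$. For $\theta<\arccos\sqrt\delta$, the weighted inequality of arithmetic and geometric means gives
\[
1+I'(\theta)^2=\delta\,\frac{\delta}{\cos^2\theta}+(1-\delta)\,\frac{1-\delta}{\sin^2\theta}>e^{2I(\theta)} .
\]
Hence $-\Theta'(\alpha)=1/|I'(\Theta(\alpha))|<(e^{2\alpha}-1)^{-1/2}=-\Phi'(\alpha)$. So $\Phi-\Theta$ is strictly decreasing, and it tends to zero at infinity.

Continuity is clear for $0<\alpha<\infty$, and the following limits are locally uniform in $\delta$. As $\alpha\to0$, we have $\cos^2\Phi\sim2\alpha$ and $\cos^2(\Phi-\Theta)\to1-\delta$, which gives $F_\delta(0)$. As $\alpha\to\infty$, we have $\log\Phi=-\alpha+O(1)$ and $\log\Theta=-\alpha/(1-\delta)+O(1)$. The identity
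\[
1-r_\delta(\alpha)^2=\frac{\sin\Theta\,\sin(2\Phi-\Theta)}{\cos^2(\Phi-\Theta)}
\]
then gives $F_\delta(\infty)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:section}}
By Lemma \ref{lem:mono}, we may take $\delta$ to mean the exact ratio $d/D$. Fix $\eta\in(0,1)$. We prove that $r_c\ge r_\delta((1-\eta)\alpha_D)$ w.h.p., and that $r_c\le r_\delta((1+3\eta)\alpha_D)$ w.h.p.\ if $\alpha>0$. For $\alpha=0$ we prove that $r_c^2\le(1+\eta)2\alpha_D/(1-\delta)$ w.h.p. The theorem follows by letting $\eta\to0$.

\subsubsection{Lower bound}
Let $\Phi$ and $\Theta$ be evaluated at $(1-\eta)\alpha_D$, and put $\varrho=N/D$. Then $\sin^D\Phi=\varrho^{\eta-1}$ and $D\cos^2\Phi\le2\log\varrho$. By Lemma \ref{lem:measure}(a,b), the covering radius $\gamma_c$ of $\pm\cA_c$ satisfies
\begin{equation}\label{eq:cover}
\Pr(\gamma_c>\Phi)\le\exp\Big(D\big[\log(2e\varrho)-c\varrho^\eta/\sqrt{\log\varrho}\,\big]\Big)\to0 .
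\end{equation}
So w.h.p.\ $\cK_c$ contains the ball of radius $\cos\Phi$. Stirling's formula gives
\[
T=\frac{\Gamma(D/2)}{\Gamma(d/2)\Gamma(m/2+1)}\ge cD^{-1/2}\delta^{-d/2}(1-\delta)^{-m/2}.
\]
By Lemma \ref{lem:measure}(c), $N\Pr(\theta_a\le\Theta)\ge cND^{-1/2}e^{-DI(\Theta)}=cD^{1/2}\varrho^\eta\to\infty$. So w.h.p.\ some outlier $a$ has $\theta_a\le\Theta<\Phi$. Let $\nu$ be the unit vector at angle $\Phi$ from $a$ along the great circle from $a$ through $u_a$. The segment from $a$ to $(\cos\Phi)\nu$ lies in $\cK_c$ and in the hyperplane $\langle\cdot,\nu\rangle=\cos\Phi$. It meets the ray through $u_a$ at distance $\cos\Phi/\cos(\Phi-\theta_a)\ge r_\delta((1-\eta)\alpha_D)$.

\subsubsection{Upper bound for $\alpha\in(0,\infty]$}
Now put $\alpha'=(1+3\eta)\alpha_D$, $\Phi=\Phi(\alpha')$ and $h=\cos\Phi$. Let $\vol(x_1,\dots,x_k)$ be the square root of the Gram determinant, equal to one for $k=0$. Define
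\[
J(x_1,\dots,x_k)=\vol\Big(\frac{Px_1}{\sqrt\delta},\dots,\frac{Px_k}{\sqrt\delta}\Big)^{\delta}
\vol\Big(\frac{Qx_1}{\sqrt{1-\delta}},\dots,\frac{Qx_k}{\sqrt{1-\delta}}\Big)^{1-\delta}.
\]
Concavity of $\log\det$ gives $J\le\vol$. A unit vector $x$ at angle $\vartheta$ from $\cS_0$ has $J(x)=e^{-I(\vartheta)}$.

\emph{Step 1: a uniform bound on $J$.} We claim that, for each fixed $k_0$, w.h.p.
\begin{equation}\label{eq:J}
J(a_1,\dots,a_k)\ge e^{-k(1+2\eta)\alpha_D}\quad\text{for all }k\le k_0\text{ and all distinct outliers }a_1,\dots,a_k .
\end{equation}
Write $a_i=g_i/|g_i|$ with independent standard Gaussian vectors $g_i$, and put $s=1/(1+\eta)$. By Gram--Schmidt orthogonalization,
\[
J(a_1,\dots,a_k)^{-sD}\prod_{i=1}^k\Big(\frac{|g_i|}{\sqrt D}\Big)^{-sD}
=\prod_{j=0}^{k-1}\Big(\frac{Z_{d-j}}{\sqrt d}\Big)^{-sd}\Big(\frac{Z'_{m-j}}{\sqrt m}\Big)^{-sm},
\]
where the $Z$ and $Z'$ are independent chi variables with the indicated degrees of freedom. The $k+1$ factors on the left are also independent. For fixed $j$ and $l\to\infty$, Stirling's formula gives
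\[
\E\Big(\frac{Z_{l-j}}{\sqrt l}\Big)^{-sl}=\Big(\frac l2\Big)^{sl/2}\,\frac{\Gamma(((1-s)l-j)/2)}{\Gamma((l-j)/2)}=e^{c_sl+O(1)},
\]
where $2c_s=s+(1-s)\log(1-s)$. Since $d+m=D$, the exponential terms cancel, and $\E J(a_1,\dots,a_k)^{-sD}=O(1)$. By Markov's inequality, a given tuple violates \eqref{eq:J} with probability $O((N/D)^{-ks(1+2\eta)})$. This is $o(N^{-k})$, because $s(1+2\eta)>1$ and $N$ is at least exponential in $D$. A union bound proves the claim. Note that changes of sign do not affect $J$.

\emph{Step 2: caps contain few outliers.} Suppose that $k\ge2$ points of $\pm\cA_c$ satisfy $\langle x,\nu\rangle\ge h$ for a unit vector $\nu$. Their Gram matrix has trace $k$ and largest eigenvalue at least $kh^2$. Its determinant is therefore at most $k(k\sin^2\Phi/(k-1))^{k-1}\le ek\sin^{2k-2}\Phi$. Together with \eqref{eq:J} and $J\le\vol$, this gives
\[
(k\eta-1-3\eta)\,\alpha_D\le\tfrac12\log(ek)\qquad(k\le k_0).
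\]
Since $\liminf\alpha_D>0$, we can fix $k_0$ so that this is false for $k=k_0$ and all large $D$. On the event \eqref{eq:J}, every such cap then contains fewer than $k_0$ points of $\pm\cA_c$.

\emph{Step 3: the farthest point.} Let $\cK$ be the convex hull of $\cK_c$ and the ball of radius $h$. Let $z=ru$, with $|u|=1$, be a farthest point of $\cK\cap\cS_0$, so that $r_c\le r$. The functional $\langle\cdot,u\rangle$ is maximized over $\cK\cap\cS_0$ at $z$. By the Hahn--Banach theorem, there is a unit vector $\nu$ with $P\nu=(\cos\chi)u$, $0\le\chi<\pi/2$, such that $z$ maximizes $\langle\cdot,\nu\rangle$ over $\cK$. The maximum is at least $h$.

By Step 2, $z$ is a convex combination of fewer than $k_0$ maximizers in $\pm\cA_c$ and possibly of $h\nu$. Almost surely, the span of any $m$ outliers meets $\cS_0$ only at the origin, and $m\ge k_0$ for large $D$. So $h\nu$ has positive weight, and the maximum equals $h$. Thus $r=h/\cos\chi$, and it remains to show that
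\begin{equation}\label{eq:chi}
\chi\le\Phi(\alpha')-\Theta(\alpha').
\end{equation}

We may assume that $\chi>0$. Let $x_1,\dots,x_k\in\pm\cA_c$, with $k\ge1$, be the points of positive weight, and let $\bar x$ be their weighted mean. Then $\langle x_i,\nu\rangle=h$, and $z$ lies strictly between $h\nu$ and $\bar x$. Hence $\bar x$ lies in the plane $\mathcal P$ spanned by $u$ and $Q\nu$, and
\[
\varphi:=\angle(\bar x,\nu)=\chi+\vartheta,\qquad\text{where }\vartheta:=\angle(\bar x,u)>0 .
\]
Since $\cos\varphi=h/|\bar x|\ge h$, we have $\varphi\le\Phi<\pi/2$. In particular $\vartheta=\angle(\bar x,\cS_0)$.

\emph{Step 4: comparison of volumes.} Let $\hat x=\bar x/|\bar x|$, and let $y_i$ be the projection of $x_i$ onto $\mathcal P^\perp$. The vectors $P\hat x$ and $Q\hat x$ span the lines $\mathcal P\cap\cS_0$ and $\mathcal P\cap\cS_0^\perp$. The vectors $Py_i$ and $Qy_i$ are the components of $Px_i$ and $Qx_i$ orthogonal to these lines. Therefore
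\[
J(\hat x,x_2,\dots,x_k)=e^{-I(\vartheta)}J(y_2,\dots,y_k)\le e^{-I(\vartheta)}\vol(y_2,\dots,y_k)
=\frac{e^{-I(\vartheta)}}{\sin\varphi}\vol(\nu,\hat x,x_2,\dots,x_k).
\]
Replacing $\hat x$ by $x_1$ multiplies the first and last expressions by the same positive number. Each $x_i$ is at distance $\sin\Phi$ from $\Re\nu$, so Hadamard's inequality gives $\vol(\nu,x_1,\dots,x_k)\le\sin^k\Phi$. With \eqref{eq:J} we obtain
\[
\sin^k\Phi\le J(x_1,\dots,x_k)\le\frac{e^{-I(\vartheta)}}{\sin\varphi}\,\sin^k\Phi .
\]
Thus $I(\vartheta)\le\alpha'':=-\log\sin\varphi$, which implies $\vartheta\ge\Theta(\alpha'')$. Also $\varphi=\Phi(\alpha'')$ and $\alpha''\ge\alpha'$. So $\chi\le\Phi(\alpha'')-\Theta(\alpha'')$, and Lemma \ref{lem:mono} gives \eqref{eq:chi}.

\subsubsection{Upper bound for $\alpha=0$}
This part allows any $d\ge1$ such that $d/D$ converges to a limit in $[0,1)$. We use Gordon's comparison theorem \cite{G85} in the following form. Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays with $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$ for all indices, and with equality when $i=i'$. Then, for all $t$,
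\[
\Pr(\max_i\min_jX_{ij}\le t)\ge\Pr(\max_i\min_jY_{ij}\le t).
\]
By approximation, this extends to continuous processes on compact index sets.

Let the outliers be the normalized columns of a standard Gaussian $D\times N$ matrix $G$. Let $g\in\Re^D$, $g'\in\Re^N$ and $\zeta\in\Re$ be standard Gaussian, independent of each other and of $G$. Fix $s>\lim\sqrt{d/m}$ and put $\bar s=\sqrt{1+s^2}$. Take $i=(x,u)$, where $\|x\|_1\le1$ and $u\in\cS_0$ is a unit vector, and $j=w\in\cS_0^\perp$ with $|w|=s$. With $y=u+w$, set
\[
X=\langle y,Gx\rangle+\bar s|x|\zeta,\qquad Y=|x|\langle g,y\rangle+\bar s\langle g',x\rangle .
\]
The difference of the covariances is $(|x||x'|-\langle x,x'\rangle)(\bar s^2-\langle y,y'\rangle)$. It is nonnegative, and it vanishes for $x=x'$.

Let $t=\sqrt{2\log(N/D)}\to\infty$, and let $f$ have entries $(|g'_l|-t)_+$. Then $\langle g',x\rangle\le t+|f||x|$, and $\E|f|^2\le CNe^{-t^2/2}t^{-3}=o(D)$. Consequently, w.h.p., for all $(x,u)$,
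\[
\min_wY\le\bar st+|x|\big(|Pg|-s|Qg|+\bar s|f|\big)\le\bar st .
\]
So $\max\min X\le\bar st$ w.h.p. If $0\ne Gx\in\cS_0$ and $u=Gx/|Gx|$, then $X=|Gx|+\bar s|x|\zeta$ for every $w$. Hence $|Gx|\le\bar s(t+|\zeta|)$ for all such $x$. Since $\log N=o(D)$, w.h.p.\ all columns of $G$ have length $(1+o(1))\sqrt D$. Therefore $r_c\le(1+o(1))\,\bar s\sqrt{2\alpha_D}$ w.h.p. As $\bar s^2$ can be taken arbitrarily close to $\lim D/m$, the required bound follows. \qed

\subsection{Proof of Lemma \ref{lem:inhigh}}
Fix $\eta\in(0,1)$. The estimate \eqref{eq:cover}, applied to the inliers, shows that $\cL(\cos\gamma_0)\ge(1-\eta)\beta_D$ w.h.p. Since $\cos\gamma_0\le1/\|u\|_{\cK_0}$, it remains to show that $\cL(1/\|u\|_{\cK_0})\le(1+\eta)\beta_D$ w.h.p. By passing to subsequences, we may assume that $\beta_D\to0$ or $\liminf\beta_D>0$.

In the first case, apply the upper bound for $\alpha=0$ to the polytope $\cK_0$ and the line $\Re u$, in the ambient space $\cS_0$. It gives $1/\|u\|_{\cK_0}\le(1+o(1))\sqrt{2\beta_D}$ w.h.p., as required.

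In the second case, use $1/\|u\|_{\cK_0}\le\|A_0^\top u\|_\infty$. By Lemma \ref{lem:measure}(a), the right side exceeds $\cos\Phi((1+\eta)\beta_D)$ with probability at most
\[
Me^{-(d-1)(1+\eta)\beta_D}=d\,e^{-(\eta d-1-\eta)\beta_D}\to0 .
\]
Since $\cL(\cos\Phi(x))=x$, this completes the proof. \qed

\end{document}
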